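\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pd}{\partial}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\II}{\mathrm{II}}
\newcommand{\sd}{\mathsf d}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Closed geodesics quantize slow bump motion\\ in neural fields with long coupling delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transmission delays can make a bump of neural activity travel around a ring at any one of a discrete set of speeds. We identify the slow speeds when the ring is replaced by a general continuous attractor. We consider two input-free neural fields with symmetric weights, coupled through a delayed positive multiple of the same weights. Their stationary patterns are assumed to include a closed manifold $M$ whose normal modes are stable for every delay. The signals in transit between the layers trace a closed loop in $M$, and we show that the dynamics shortens this loop in a metric set by the firing rates. For long delays $\tau$, and initial states that lie close to $M$ and move at speed $O(1/\tau)$, the loop keeps its homotopy class forever. It ends up close to closed geodesics of a single length $\ell$, and the speed is $(\ell+o(1))/2\tau$. Motion along a nondegenerate family of geodesics is stable exactly when its Morse index is zero, and each nondegenerate geodesic of index zero carries a unique attracting periodic orbit. Thus a ring has a stable speed for each fixed winding number, while no slow motion on a round sphere is stable. If $M$ is negatively curved, at least $e^{c\sqrt\tau}$ disjoint trapping regions coexist.
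\end{abstract}

\noindent\textbf{Key words.} neural fields, delay differential equations, continuous attractors, closed geodesics, multistability

\smallskip
\noindent\textbf{AMS subject classifications.} 92B20, 34K13, 34K26, 53C22, 37N25

\section{Introduction}

A network with symmetric connections can hold a bump of activity still at any point of a continuum, and so represent an angle or a position \cite{amari,benyishai}. When part of its feedback arrives late, the same network can also keep the bump moving with no input. Parks and Kilpatrick \cite{pk} found that two delay-coupled rings support a lattice of coexisting traveling speeds, and they used jumps within this lattice to model the wagon wheel illusion. They computed the speeds from a trigonometric equation for cosine weights. That calculation leaves open what the lattice measures, whether other solutions are drawn to it, and how much of it depends on the ring.

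These questions matter because neural feature spaces are often not rings. Grid cell models have a torus of stationary patterns \cite{burak}, and joint tuning to orientation and spatial frequency has been modeled on a sphere \cite{bc}. For a general attractor there is no comoving frame in which to look for a traveling wave.

Several lines of work bear on the problem. On the ring, delayed equations for bump position have been used to study noise \cite{k15} and heterogeneous delays \cite{pk2}, and traveling solutions have been computed in next generation neural fields with delays \cite{ol}. In general delay equations, a branch of periodic orbits reappears at larger delays, which yields a number of coexisting orbits proportional to the delay \cite{yp,swly}. Delayed loops can also store temporal patterns \cite{foss}, and a long delay can be treated as a spatial variable \cite{gp}. These studies do not say which motions are selected on a given manifold of stationary states.

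Here we show that the slow speeds are the lengths of the closed geodesics of that manifold, divided by the round-trip time. We assume symmetric weights, a delayed kernel that is a positive multiple of the local kernel, and a closed manifold $M$ of stationary patterns whose normal modes are stable for all delays. We take the delay $\tau$ to be long and the initial state to be slow and close to $M$. No spatial symmetry is needed. Under these assumptions we prove three results about the full nonlinear field, each valid for all time.
\begin{itemize}
\item Every such solution eventually stays near closed geodesics of one length, in a homotopy class fixed by its initial state (Theorem~\ref{thm:quant}).
\item For nondegenerate families of geodesics, the Morse index decides stability. A nondegenerate geodesic of index zero carries a unique attracting periodic orbit (Theorem~\ref{thm:stab}).
\item If $M$ is negatively curved, there are at least $e^{c\sqrt\tau}$ disjoint trapping regions (Theorem~\ref{thm:neg}). This far exceeds the linear count produced by reappearance.
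\end{itemize}

The mechanism is pursuit: each layer chases the position that the other held one delay earlier. That chords and pursuit straighten curves is an old idea \cite{birkhoff,bruckstein}. The closest results we know concern finitely many agents on a manifold without delay \cite{gekhtman,looptop}. Geodesics also arise from reaction--diffusion systems with a manifold of equilibria \cite{rsk}. Our difficulty is that a neural field is only approximately a pursuit system, and the error acts forever. We control it with an energy inequality whose constants do not depend on the delay.

In the next section we introduce the model. We then reduce slow solutions to delayed pursuit and derive the energy inequality, which gives speed quantization. Next we determine stability and count trapping regions in negative curvature. Finally, we apply the results to explicit networks, including that of \cite{pk}.

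\section{The Model}

Let $\Omega$ be a feature space with a finite positive measure $dy$. We study the input-free model of \cite{pk} on $\Omega$,
\begin{equation}\label{model}
\pd_tu_j=-u_j+w*f(u_j)+\bar w\,w*f(u_k(\cdot,t-\tau)),\qquad \{j,k\}=\{1,2\},
\end{equation}
where $w*f(u)(x)=\int_\Omega w(x,y)f(u(y))\,dy$ and $\bar w>0$. The kernel $w$ is symmetric. The firing rate $f$ is nondecreasing, and its threshold may depend on $y$. Put
\[
\kappa=\frac{\bar w}{1+\bar w},\qquad \delta=\frac1\kappa=1+\frac1{\bar w},\qquad T=\tau+\delta,\qquad G(u)=(1+\bar w)\,w*f(u).
\]
For any pair $z_1,z_2$ we write $z_j^\tau(t)=z_k(t-\tau)$ for the delayed value in the \emph{other} layer. Then
\begin{equation}\label{abs}
\dot u_j=-u_j+(1-\kappa)G(u_j)+\kappa G(u_j^\tau).
\end{equation}

We work in a real Hilbert space $X$ of patterns, with norm $\|\cdot\|$. A \emph{state} is a pair of histories in $H^1([t-\tau,t];X)$. Let $\Psi(u)=\int F(u(y))\,dy$ with $F'=f$, so that $\Psi$ is convex. Symmetry of $w$ gives $G=W\nabla\Psi$ with $W$ self-adjoint. The following assumptions are in force throughout.
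\begin{itemize}
\item[(H1)] $G=W\nabla\Psi$ on $X$, with $W$ compact and self-adjoint and $\Psi$ convex. There is a closed connected smooth submanifold $M\subset X$ of fixed points of $G$, and $\Psi$ is $C^\infty$ near $M$.
\item[(H2)] For $m\in M$, the operator $A_m=DG(m)$ has $\ker(I-A_m)=T_mM$. Every eigenvalue $\mu\ne1$ of $A_m$ satisfies $(1-\kappa)\mu+\kappa|\mu|<1$.
\end{itemize}
The eigenvalues are real, as we see below. The inequality in (H2) makes each normal mode stable for all delays. If $\bar w\le1$, or if $w$ is positive semidefinite, it just says $\mu<1$, which is normal stability without delay.

For smooth $w$ and $f$ on a closed manifold $\Omega$, one may take $X=H^s(\Omega)$ with $s>\frac12\dim\Omega$. For a kernel of finite rank one may take $X$ to be its range, which covers the Heaviside models of Section~\ref{sec:ex}. We always assume $\tau\ge\delta$, so that $1\le\tau\le T\le2\tau$. Positive constants $c,C$ never depend on $\tau$.

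\section{Slow Solutions}

Near $M$, a pattern has a position on $M$ and a small error in shape. We first find the geometry that governs the position, and then derive equations for both.

\subsection{Geometry of stationary bumps}
Let $S_m=\nabla^2\Psi(m)\ge0$, and define
\[
g_m(a,b)=\langle S_ma,b\rangle=\int_\Omega f'(m(y))\,a(y)\,b(y)\,dy,\qquad |a|^2=g_m(a,a).
\]
The operator $A_m=WS_m$ is symmetric for $g_m$, and its nonzero eigenvalues are those of the self-adjoint operator $S_m^{1/2}WS_m^{1/2}$. Also $\|A_ma\|\le C|a|$. Since $A_m=I$ on $T_mM$, the form $g$ restricts to a Riemannian metric on $M$. All geodesics, lengths and speeds refer to this metric.

The eigenvalue $1$ is semisimple. Indeed, if $b=(I-A_m)a$ is tangent, then $|b|^2=g_m(a,(I-A_m)b)=0$. Hence $X=T_mM\oplus\operatorname{Ran}(I-A_m)$. This splitting is $g_m$-orthogonal, and the spectral projection $P_m$ onto $T_mM$ is smooth in $m$. Let $D$ denote ordinary differentiation in $X$.

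\begin{lemma}\label{lem:LC}
The Levi-Civita connection of $(M,g)$ is $\nabla_ab=P\,D_ab$.
\end{lemma}
\begin{proof}
This connection is torsion free. Let $a,b,e$ be tangent fields. Differentiating $b=WSb$ gives $(I-A)D_ab=W(D_aS)b$. Pair both sides with $e$ using $g$. The left side gives zero, and the right side gives $\langle(D_aS)b,WSe\rangle=\langle(D_aS)b,e\rangle$. Therefore $D_a[g(b,e)]=g(PD_ab,e)+g(b,PD_ae)$.
\end{proof}

We write $\II_m(a,b)=(I-P_m)D_ab$ for the second fundamental form, and extend it to $X\times X$ by applying $P_m$ to both arguments. A curve in $M$ then satisfies $\nabla_s\gamma'=\gamma''-\II_\gamma(\gamma',\gamma')$.

\subsection{Reduction to delayed pursuit}
In a tubular neighborhood of $M$, write $u_j=m_j+\eta_j$ with $m_j\in M$ and $P_{m_j}\eta_j=0$. When $d_j=m_j^\tau-m_j$ is small, set
\[
\xi_j=\kappa\exp_{m_j}^{-1}(m_j^\tau),\qquad q^2=\sum_j|\xi_j|^2,\qquad y^2=\sum_j\big(\|\eta_j\|^2+\|\eta_j^\tau\|^2\big).
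\]
Thus $\xi_j$ is the initial velocity of the geodesic \emph{chord} that runs from $m_j$ to $m_j^\tau$ in time $\delta$. By Lemma~\ref{lem:LC},
\begin{equation}\label{chord}
\xi_j=\kappa d_j-\tfrac\kappa2\II_{m_j}(d_j,d_j)+O(q^3)=\kappa P_{m_j}d_j+O(q^3).
\end{equation}
Let $B_m=A_m-P_m$ and $\mc L_m(a,a')=-a+(1-\kappa)B_ma+\kappa B_ma'$. The right side of \eqref{abs} equals
\[
\kappa d_j+\mc L_{m_j}(\eta_j,\eta_j^\tau)+O(qy+y^2),
\]
and $P_{m_j}$ annihilates the middle term. Differentiating $P_{m_j}\eta_j=0$ gives $P_{m_j}\dot u_j=(I+O(y))\dot m_j$. We obtain
\begin{align}
\dot m_j&=\xi_j+r_j,& |r_j|&\le C(q^3+qy+y^2),\label{pos}\\
\dot\eta_j&=\mc L_{m_j}(\eta_j,\eta_j^\tau)+h_j,& \|h_j\|&\le C(q^2+y^2).\label{shape}
\end{align}
Equation \eqref{pos} is the pursuit law. Lemma~\ref{lem:LC} is what removes the term of order $q^2$ from its error.

The quantities $\xi_j,r_j,h_j$ are smooth functions of $(m_j,d_j,\eta_j,\eta_j^\tau)$. Since $m_j$ and $P_{m_j}d_j$ determine $m_j^\tau$, composing with projections extends them to all small $(d_j,\eta_j,\eta_j^\tau)\in X^3$, with the same orders of vanishing. By Taylor's theorem, the error bounds in \eqref{chord}--\eqref{shape} may therefore be differentiated in these variables.

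The next lemma shows that the shape follows its forcing, uniformly in the delay. For a pair $\chi_1,\chi_2$, define $y_\chi$ as $y$ with $\chi$ in place of $\eta$.

\begin{lemma}\label{lem:shape}
There is $\ep_0>0$ with the following property. Suppose that $|\dot m_j|+\|d_j\|\le\ep_0$ on an interval starting at $t_1$. There is a quadratic functional $Y[\chi](t)$, uniformly comparable to $\sum_j(\|\chi_j(t)\|^2+\int_{t-\tau}^t\|\chi_j\|^2)$, such that
$\|\dot\chi_j-\mc L_{m_j}(\chi_j,\chi_j^\tau)\|\le\ep_0y_\chi+p(t)$ on this interval implies
\begin{align}
\dot Y&\le-\frac c\tau Y-c\,y_\chi^2+Cp^2,\label{Y}\\
\|\chi_j(t)\|^2&\le Ce^{-c(t-t_1)/\tau}\,Y(t_1)+C\sup_{[t_1,t]}p^2.\label{Ysup}
\end{align}
\end{lemma}
\begin{proof}
Let $b^0(a)=g(a-(1-\kappa)Ba,a)$. By (H2), the spectral theorem and compactness of $M$, we have $b^0(a)\ge c|a|^2$ and $\kappa|g(Ba',a)|\le\omega_0\sqrt{b^0(a)b^0(a')}$ for some $\omega_0<1$. Since $\|Ba\|\le C|a|$, this gives
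\begin{align*}
2g(\mc L(a,a'),a)&\le-b^0(a)+\omega_0^2b^0(a'),\\
2\langle\mc L(a,a'),a\rangle&\le-\|a\|^2+C_1\big(b^0(a)+b^0(a')\big).
\end{align*}
For small $\beta>0$, let $e_m=g_m+\beta\langle\cdot,\cdot\rangle$ and $b_m=(1-C_1\beta)b^0+\beta\|\cdot\|^2$. Both forms are smooth in $m$ and comparable to $\|\cdot\|^2$. They satisfy $2e_m(\mc L(a,a'),a)\le-b_m(a)+\omega b_m(a')$ with $0<\omega<1$. Define
\[
Y[\chi](t)=\sum_j\Big(e_{m_j(t)}(\chi_j(t),\chi_j(t))+\int_{t-\tau}^t\omega^{\frac13+\frac{t-s}{3\tau}}\,b_{m_j(s)}(\chi_j(s))\,ds\Big).
\]
Differentiation produces the terms $-(1-\omega^{1/3})b(\chi_j)$ and $-(\omega^{2/3}-\omega)b(\chi_j^\tau)$, together with $-c/\tau$ times the integral. The remaining terms are at most $C\ep_0y_\chi^2+Cy_\chi p$. This proves \eqref{Y}, and we choose $\ep_0$ so that it also holds with $2\ep_0$ in the hypothesis.

For \eqref{Ysup}, fix $t$ and let $\varphi(s)=\exp(-\ep_0\dist(s,t+\tau\Z))$. This weight is $\tau$-periodic, so $\varphi\chi$ satisfies the hypothesis with $2\ep_0$ and forcing $\varphi p$. Integrate \eqref{Y} for $\varphi\chi$, using $\varphi(t)=1$ and $\int_0^\tau\varphi^2\le1/\ep_0$.
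\end{proof}

When $q$ and $y$ are small, the lemma applies to $\eta$ with $p=Cq^2$.

\subsection{The loop in transit}
The current position of each layer is close to the oldest stored position of the other. The two histories therefore join into a closed loop $\Gamma_t:\R/2T\Z\to M$. We set
\[
\Gamma_t(s)=m_1(s),\qquad \Gamma_t(s+T)=m_2(s)\qquad\text{for }t-\tau\le s\le t,
\]
and fill the two gaps, each of length $\delta$, with the chords. Let $\gamma_t(s)=\Gamma_t(2Ts)$ for $s\in\R/\Z$. Moving the origin of time only rotates the parameter $s$.

The energy of a loop is $E(\gamma)=\int_0^1|\gamma'|^2ds$. A closed geodesic of length $\ell$ has energy $\ell^2$, and we count constant loops as closed geodesics. We write
\[
E(t)=E(\gamma_t)=2T\,V(t),\qquad V(t)=\sum_j\Big(\int_{t-\tau}^t|\dot m_j|^2ds+\delta|\xi_j(t)|^2\Big).
\]
The size of the shape error is measured by
\[
N(t)=\sum_j\Big(\sup_{[t-\tau,t]}\|\eta_j\|^2+\int_{t-\tau}^t\|\eta_j\|^2ds\Big).
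\]
A state is \emph{$L$-slow} if its loop is defined and
\begin{equation}\label{slow}
E<L^2,\qquad N<v^{3/2},\qquad\text{where } v=L^2/T.
\end{equation}
For small $v$ these conditions define an open set of states. Any closed geodesic $\gamma$ of length less than $L$ is the loop of such a state, namely $u_1(t)=\gamma(t/2T)$, $u_2(t)=\gamma(t/2T+\frac12)$.

Each chord meets the histories at two corners. The mismatch in velocity is $r_j$ at its start and $a_j=\dot m_j^\tau-\xi_j^+$ at its end, where $\xi_j^+$ is the final velocity of the chord. Put $r^2=\sum_j|r_j|^2$ and $\rho^2=r^2+\sum_j|a_j|^2$. The first variation formula gives
\begin{equation}\label{first}
\delta\frac d{dt}|\xi_j|^2=2g(\xi_j^+,\dot m_j^\tau)-2g(\xi_j,\dot m_j).
\end{equation}
Since $|\xi_j^+|=|\xi_j|$, completing squares yields the exact identity
\begin{equation}\label{ident}
\dot V=\sum_j\big(|r_j|^2-|a_j|^2\big)=2r^2-\rho^2.
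\end{equation}
Thus exact pursuit, for which $r=0$, never raises the energy.

At fixed $s$, the field $\pd_t\Gamma_t(s)$ vanishes off the chords. On a chord it is the Jacobi field with end values $r_j$ and $a_j$, and its covariant derivative at the start is $\nabla_t\xi_j$. The chords are short, so
\begin{equation}\label{jac}
|\pd_t\Gamma_t(s)|+|\nabla_t\xi_j|\le C\rho(t).
\end{equation}
A given $s$ lies in a chord for a time $\delta$ in each period $T$. Applying Cauchy--Schwarz in time and averaging over $s$, we find
\begin{equation}\label{move}
\|\gamma_{t'}-\gamma_t\|_{L^2}^2\le C\,\frac{T+t'-t}{T^2}\int_t^{t'}\rho^2\qquad(t\le t').
\end{equation}
Here and below, distances between loops are measured in $L^2(\R/\Z;X)$ or $H^1(\R/\Z;X)$. We use the standard fact that $L^2$ convergence of loops in $M$, together with convergence of their energies, implies $H^1$ convergence. In particular, $t\mapsto\gamma_t$ is continuous in $H^1$.

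\section{Speed Quantization}

We now show that the gain $2r^2$ in \eqref{ident} can almost be absorbed by the loss $\rho^2$. The loss is small only near closed geodesics, and this determines the long-time speeds.

\subsection{An energy inequality}
The constants in this subsection are independent of $L$ as well as $\tau$.

\begin{proposition}\label{prop:energy}
There is $v_0>0$ such that the following holds. If the state at time $0$ is $L$-slow and $v=L^2/T\le v_0$, then the solution and its loop are defined for $0\le t\le T^3/v$, and on this interval
\begin{align}
E(t)+T\int_0^t\rho^2&\le E(0)+CvL^2,\label{energy}\\
N(t)&\le Cv^{3/2}e^{-ct/\tau}+Cv^2.\label{N}
\end{align}
\end{proposition}
\begin{proof}
Write $Y=Y[\eta]$. Initially $V<v/2$ and $Y\le Cv^{3/2}$. Let $t\le T^3/v$ be such that $V\le v$ and $Y\le v$ on $[0,t]$. Then $q^2+y^2\le Cv$ there, so \eqref{pos}, \eqref{shape} and Lemma~\ref{lem:shape} apply.

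On a subinterval $I$ of length at most $\tau$, \eqref{pos} gives $\int_Iq^2\le2v+Cv\int_I(q^2+y^2)$, and \eqref{Y} gives $\int_Iy^2\le Cv+Cv\int_Iq^2$. Hence
\begin{equation}\label{qL2}
\int_Iq^2\le Cv.
\end{equation}

Let $I_n=[n\tau,(n+1)\tau]\cap[0,t]$, and set
\[
Q_n=\sup_{I_n}q^2,\qquad U_n=Y(n\tau)+vQ_n,\qquad U_{-1}=v^{3/2}.
\]
By \eqref{Y} and \eqref{qL2},
\begin{equation}\label{rec}
Y((n+1)\tau)\le e^{-c}Y(n\tau)+CvQ_n,\qquad \sup_{I_n}Y+\int_{I_n}y^2\le CU_n,
\end{equation}
where the first bound is used only for intervals of full length. It follows that $\sup_{I_n}y^2\le C(U_n+U_{n-1})$ and $\sum_{n\ge-1}U_n^2\le Cv^3+Cv^2\sum_nQ_n^2$. From \eqref{pos} and $Q_nU_n\le vQ_n^2+U_n^2/v$ we get
\begin{equation}\label{rsum}
\int_0^tr^2\le C\sum_n\big(vQ_n^2+Q_nU_n+U_n^2+U_{n-1}^2\big)\le Cv^2+Cv\sum_nQ_n^2.
\end{equation}

By \eqref{jac}, $|\frac d{dt}q^2|\le Cq\rho$. On any interval $I$ of length $\tau$ we therefore have
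\begin{equation}\label{agmon}
\sup_Iq^2\le\frac{Cv}\tau+C\Big(v\int_I\rho^2\Big)^{1/2}.
\end{equation}
There are at most $T^3/(v\tau)$ full intervals, and on the last, incomplete one we use $Q_n\le Cv$. Thus $\sum_nQ_n^2\le Cv+Cv\int_0^t\rho^2$, and \eqref{rsum} becomes
\[
\int_0^tr^2\le Cv^2+Cv^2\int_0^t\rho^2.
\]
For small $v_0$, identity \eqref{ident} now gives $V(t)+\frac12\int_0^t\rho^2\le V(0)+Cv^2$, which is \eqref{energy}. Using $Q_n\le Cv$ in \eqref{rec} gives \eqref{N}, and the same bound for $Y$. Hence $V<v$ and $Y<v$ strictly, and the solution continues to time $T^3/v$.
\end{proof}

For $t\ge\tau$, define
\[
\mc D(t)^2=T^3\Big(\int_{t-\tau}^t\rho^2+\rho(t)^2+\rho(t-\tau)^2\Big).
\]
By averaging, every interval $[t_1,t_2]$ with $t_1\ge\tau$ and length $\sigma T^3$ contains a time with
\begin{equation}\label{good}
\mc D(t)^2\le\frac C\sigma\,T\int_{t_1-\tau}^{t_2}\rho^2.
\end{equation}
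The next lemma says that the loop is nearly geodesic when $\mc D$ is small.

\begin{lemma}\label{lem:grad}
In the setting of Proposition~\ref{prop:energy}, let $t\ge\tau$. Every $H^1$ vector field $\phi$ along $\gamma_t$ satisfies
\[
|dE(\gamma_t)\phi|\le C\,\mc D(t)\big(\|\phi\|_{L^\infty}+T^{-1}\|\nabla_s\phi\|_{L^2}\big).
\]
\end{lemma}
\begin{proof}
Let $\Xi$ be the field along $\gamma_t$ equal to $2T\xi_j$ on the histories and to $\gamma_t'$ on the chords. Then $\|\gamma_t'-\Xi\|_{L^2}\le C\mc D/T$. The field $\Xi$ is parallel along each chord and continuous at its start. At its end, $\Xi$ jumps by $2T(a_j-r_j^\tau)$. By \eqref{jac}, the total covariant variation of $\Xi$ is at most $C\mc D$. In $dE(\gamma_t)\phi=2\int g(\gamma_t',\nabla_s\phi)$, write $\gamma_t'=\Xi+(\gamma_t'-\Xi)$ and integrate the first term by parts.
\end{proof}

\subsection{Long-time speeds}
We use two classical facts about a closed Riemannian manifold \cite{klingenberg}. First, a sequence of $H^1$ loops with bounded energy and $\|dE\|\to0$ has a subsequence converging in $H^1$ to a closed geodesic. This is the Palais--Smale condition. Second, regular values of $E$ are dense, by Sard's theorem applied to the finite-dimensional spaces of broken geodesics. From here through Section~\ref{sec:stab}, $L$ is fixed, constants may depend on it, and $o(1)$ refers to $\tau\to\infty$.

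\begin{lemma}\label{lem:still}
Fix $\Theta>0$. Take a sequence of delays $\tau\to\infty$ and solutions that are $L$-slow at time $0$. Suppose $E(0)\to\ell^2$ and $\liminf E(\Theta T^3)\ge\ell^2$. Then there is a closed geodesic $\gamma$ of length $\ell$ such that, along a subsequence,
\[
\sup_{0\le t\le\Theta T^3}\|\gamma_t-\gamma\|_{H^1}\to0.
\]
\end{lemma}
\begin{proof}
By \eqref{energy}, $T\int_0^{\Theta T^3}\rho^2\to0$. Since $|\dot E|\le2T\rho^2$, we have $E(t)\to\ell^2$ uniformly. By \eqref{good}, Lemma~\ref{lem:grad} and the Palais--Smale condition, the loops at suitable times converge along a subsequence to a closed geodesic $\gamma$ of length $\ell$. By \eqref{move}, $\gamma_t\to\gamma$ in $L^2$ uniformly in $t$. Convergence of the energies upgrades this to $H^1$.
\end{proof}

\begin{lemma}\label{lem:mono}
For large $\tau$, every solution from an $L$-slow state is defined, with its loop, for all $t\ge0$. Uniformly over these solutions,
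\[
\sup_{t\ge0}E(t)\le E(0)+o(1),\qquad N(t)\le CT^{-2}\quad\text{for }t\ge T^3/2.
\]
\end{lemma}
\begin{proof}
Fix a regular value $e<(L+1)^2$. We claim that for large $\tau$, an $(L+1)$-slow state with $E(0)<e$ has $E(T^3)<e$. Otherwise \eqref{energy} gives a sequence with $E(0)\to e$ and $E(T^3)\ge e$, and Lemma~\ref{lem:still} makes $e$ a critical value.

By \eqref{N}, the state at time $T^3$ is again $(L+1)$-slow. By induction $E(nT^3)<e$ for all $n$, and \eqref{energy} gives $E(t)\le e+o(1)$ for all $t$. Apply this to a finite, arbitrarily fine grid of regular values. The bound on $N$ follows from \eqref{N}, started at a multiple of $T^3$ between $t-\frac32T^3$ and $t-\frac12T^3$.
\end{proof}

\begin{theorem}[Speed quantization]\label{thm:quant}
Assume {\rm(H1)} and {\rm(H2)}, and let $L,\ep>0$. For all sufficiently large $\tau$, every solution from an $L$-slow state is global, and its loop stays in one free homotopy class $\alpha$. There is a length $\ell$, depending on the solution, such that for all large $t$ the loop $\gamma_t$ is within $\ep$ in $H^1$ of a closed geodesic of length $\ell$ in $\alpha$. In particular, for all large $t$,
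\[
\frac1\tau\int_{t-\tau}^t|\dot m_j|\,ds=\frac{\ell+O(\ep)}{2T},\qquad j=1,2.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mono} gives global existence, and continuity of the loop preserves its class. At late times the state is $(L+1)$-slow. Applying Lemma~\ref{lem:mono} from those times gives
\[
\limsup_{t\to\infty}E(t)-\liminf_{t\to\infty}E(t)=o(1).
\]
Suppose the assertion fails for a sequence of solutions with $\tau\to\infty$. Only finitely many classes contain loops of energy less than $L^2$. We may therefore assume that $\alpha$ is fixed and that $\limsup_tE(t)$ converges to some $\ell^2$.

Choose times so late that $E=\ell^2+o(1)$ from then on, and at which the loop is not within $\ep$ of a closed geodesic of length $\ell$ in $\alpha$. Lemma~\ref{lem:still}, started at these times, gives a contradiction. The formula for the speed follows because a closed geodesic of length $\ell$ has $|\gamma'|\equiv\ell$.
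\end{proof}

A noncontractible loop cannot approach a constant one. Each nontrivial class therefore supports, for long delays, an open set of states that move forever.

\section{Stability of Traveling States}\label{sec:stab}

Theorem~\ref{thm:quant} does not say which geodesics are observed. Its error term could conceal small attractors near a saddle of $E$, or complicated dynamics near a minimum. To exclude both, we compare solutions at arbitrarily small distances from each other.

\subsection{Pointwise bounds}
We first replace the integral bounds by uniform ones.

\begin{lemma}\label{lem:sup}
There is $K$, depending on $L$, such that for large $\tau$ every solution from an $L$-slow state satisfies
\begin{equation}\label{sup}
q\le K/T,\qquad y\le K/T^2
\end{equation}
for all $t\ge T^3$.
\end{lemma}
\begin{proof}
Fix $t\ge T^3$ and a small $\sigma<1/8$. By \eqref{energy} and \eqref{good}, there is $t_1\in[t-2\sigma T^3,t-\sigma T^3]$ with $\mc D(t_1)^2\le C/\sigma$. By \eqref{agmon}, on $[t_1-\tau,t_1]$ we have $q\le b:=C_2\sigma^{-1/4}/T$, with $C_2\ge1$ independent of $\sigma$.

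Equations \eqref{first} and \eqref{pos} give
\[
\frac d{dt}|\xi_j|\le\kappa\big(|\xi_j^\tau|-|\xi_j|+|r_j|+|r_j^\tau|\big).
\]
Consider the times up to $t$ before $\max_j|\xi_j|$ first reaches $2b$. Let $b_n$ and $R_n$ be the suprema of $\max_j|\xi_j|$ and $r$ over such times in $[t_1+(n-1)\tau,t_1+n\tau]$. The differential inequality yields $b_{n+1}\le b_n+R_n+R_{n+1}$.

By \eqref{Ysup} and Lemma~\ref{lem:mono}, $y\le C(T^{-1}e^{-cn}+b^2)$ on the $n$th interval. Hence $R_n\le C(b^3+bT^{-1}e^{-cn})$. There are at most $C\sigma T^2$ intervals, so
\[
b_n\le b\,\big(1+C\sigma^{1/2}+C/T\big).
\]
Fix $\sigma$ so small that this is less than $2b$ for large $\tau$. Then $2b$ is not reached by time $t$, and both bounds follow.
\end{proof}

Fix $K$ larger than the constant that the lemma gives for $L+1$. Call a solution \emph{regular} on a time interval if it is $(L+1)$-slow and satisfies \eqref{sup} throughout. It then has $\|\dot m_j\|\le C/T$ and $\|\dot\eta_j\|\le C/T^2$.

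A solution from an $L$-slow state is regular for $t\ge T^3$. If its state at a time $t_0\ge T^3$ is perturbed by a sufficiently small amount, the new solution is regular for $t\ge t_0$. This follows from continuous dependence up to time $t_0+T^3$, and from Lemmas~\ref{lem:mono} and \ref{lem:sup} afterward.

\subsection{Evolution of perturbations}
For two regular solutions $u$ and $\tilde u$, let $\zeta_j=\tilde m_j-m_j$ and $\chi_j=\tilde\eta_j-\eta_j$. Place the histories of $\zeta_j$ on $\R/\Z$ as we did those of $m_j$, and give the $j$th chord the constant value $\zeta_j(t)$. Call the resulting function $Z_t$, and put
\[
\sd(t)^2=\|Z_t\|_{L^2}^2+\frac1{2T}Y[\chi](t).
\]
For fixed $\tau$, equation \eqref{abs} bounds the $H^1$ distance between the states at time $t+\tau$ by a multiple of $\sd(t)$.

We use the slow time $\vartheta=t/T^3$. Along a closed geodesic $\gamma$, let
\[
\mc J Z=-\frac{\delta^2}8\big(\nabla_s^2Z+R(Z,\gamma')\gamma'\big)
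\]
be the scaled Jacobi operator, where $R$ is the curvature tensor. It is self-adjoint for $\int g$. The \emph{Morse index} of $\gamma$ is the number of its negative eigenvalues.

\begin{lemma}\label{lem:lin}
Fix $\Theta>0$. For large $\tau$, any two solutions that are regular for $0\le\vartheta\le\Theta$ satisfy $\sd\le C_\Theta\,\sd(0)$ there.

Now let $\tau\to\infty$ along a sequence of such pairs. Suppose both loops converge in $H^1$ to the same closed geodesic $\gamma$, uniformly on this interval. Let $\lambda=\lambda(\tau)>0$ satisfy $\sd(0)\le C\lambda$. Along a subsequence, $Z_0/\lambda$ converges weakly to a vector field $Z^0$ along $\gamma$, and for every $0<\vartheta\le\Theta$,
\[
Z_{\vartheta T^3}/\lambda\to e^{-\vartheta\mc J}Z^0\ \text{ in }L^2,\qquad \sd(\vartheta T^3)/\lambda\to\|e^{-\vartheta\mc J}Z^0\|_{L^2}.
\]
\end{lemma}
\begin{proof}
\emph{Bounds.} Put $z_j=2T\kappa d_j$ and $\Pi_j=\tilde z_j-z_j=2T\kappa(\zeta_j^\tau-\zeta_j)$. By \eqref{sup}, $z_j$ and $\tilde z_j$ are bounded. Subtracting the two copies of \eqref{pos} and using \eqref{chord}, we get $\dot\zeta_j=\Pi_j/2T+H_j$, where
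\begin{align}
\delta T^2H_j&=-\frac{\delta^2}8\mc Q_j+O\big(T^{-1}\|\Pi_j\|+T^{-1}\|\zeta_j\|+Ty_\chi\big),\label{H}\\
\mc Q_j&=\II_{m_j}(z_j+\tilde z_j,\Pi_j)+(\II_{\tilde m_j}-\II_{m_j})(\tilde z_j,\tilde z_j).\notag
\end{align}
Subtracting the two copies of \eqref{shape} shows that Lemma~\ref{lem:shape} applies to $\chi$ with $p=CT^{-2}(\|\Pi\|+\|\zeta\|)$. Direct differentiation gives
\[
\frac d{dt}\big(2T\|Z_t\|_{L^2}^2\big)=\sum_j\big(-\|\zeta_j^\tau-\zeta_j\|^2+2\delta\langle\zeta_j,H_j\rangle\big).
\]
Adding \eqref{Y} and using Young's inequality, we obtain
\begin{equation}\label{dd}
\frac d{d\vartheta}\sd^2\le-c\|\Pi\|^2-cT^2y_\chi^2+C\|\zeta\|^2.
\end{equation}
By Fubini's theorem, $\int_{\vartheta_1}^{\vartheta_2}\|\zeta\|^2d\vartheta\le C\int_{\vartheta_1}^{\vartheta_2}\sd^2d\vartheta+CT^{-2}\sd(\vartheta_2T^3)^2$. Gronwall's inequality proves the first assertion.

For the second, divide all differences by $\lambda$. Then $\sd$ is bounded, and $\zeta$, $\Pi$ and $Ty_\chi$ are bounded in $L^2(d\vartheta)$. Hence $TH\to0$ in $L^2(d\vartheta)$, and $\int p^2dt\le C/T$. Inequality \eqref{Y} now gives $Y[\chi]\le C/T$ for $t\ge T^2$, and $\int_{t\ge T^2}y_\chi^2\,dt\le C/T$. The interval $t\le T^2$ has slow length $1/T$. It follows that $Ty_\chi\to0$ in $L^1(d\vartheta)$, and that $\sd-\|Z_t\|_{L^2}\to0$ at positive slow times.

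\emph{The limit equation.} Let $\phi:\R/\Z\to X$ be smooth. Put $s_1=t/2T$, $s_2=s_1+\frac12$ and $\phi_j(t)=\phi(s_j)$, so that $\phi_j^\tau(t)=\phi_j(t+\delta)$. If $\bar\phi_j$ is the mean of $\phi_j$ on $[t,t+\delta]$, then
\[
2T\frac d{dt}\langle Z_t,\phi\rangle_{L^2}=\sum_j\Big(\langle\zeta_j^\tau-\zeta_j,\ \bar\phi_j-\phi_j(t+\delta)\rangle+\delta\langle H_j,\bar\phi_j\rangle\Big).
\]
By Taylor's theorem and \eqref{H},
\begin{equation}\label{weak}
\frac d{d\vartheta}\langle Z_t,\phi\rangle_{L^2}=-\frac{\delta^2}8\cdot\frac12\sum_j\Big(\langle\Pi_j,\phi'(s_j)\rangle+\langle\mc Q_j,\phi(s_j)\rangle\Big)+o(1)
\end{equation}
in $L^1(d\vartheta)$. The sum is bounded in $L^2(d\vartheta)$.

Both $m_j$ and $\tilde m_j$ lie within $o(1)$ of $\gamma(s_j)$, so $(I-P_\gamma)Z_t\to0$ in $L^2$. We may thus argue in the finite-rank bundle $\gamma^*TM$. By \eqref{weak} and the Arzel\`a--Ascoli argument, a subsequence of $Z_{\vartheta T^3}$ converges weakly for every $\vartheta$ to a weakly continuous tangent field $Z(\vartheta)$.

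For $t\ge\tau$, the derivative $\pd_sZ_t$ equals $\Pi_j+2TH_j$ on the histories and vanishes inside the chords. It also has two point masses $\delta\Pi_j(t)/2T$, which tend to zero in $L^2(d\vartheta)$. Hence $Z\in L^2(0,\Theta;H^1)$, and the histories of $\Pi$, placed on the circle, converge weakly to $\pd_sZ$. The histories of $z$ and $\tilde z$ are bounded and converge to $\gamma'$ in $L^2$, because $z_j=2T\dot m_j+O(1/T)$.

In the time integral of \eqref{weak}, we may replace the sum by its average over the preceding delay. By Fubini's theorem, this changes the integral only through end intervals of slow length $O(T^{-2})$, hence by $o(1)$. The averaged expression is an integral over the circle, and we can pass to the limit. We find that $Z$ is a weak solution of
\[
\pd_\vartheta Z=\frac{\delta^2}8\Big(\pd_s^2Z-2\II_\gamma(\gamma',\pd_sZ)-(D_Z\II)(\gamma',\gamma')\Big).
\]
The bracket is the linearization of $\gamma''-\II_\gamma(\gamma',\gamma')=\nabla_s\gamma'$ at a geodesic. The right side is therefore $-\mc JZ$, and $Z(\vartheta)=e^{-\vartheta\mc J}Z^0$.

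\emph{Strong convergence.} For $t\ge\tau$ the fields $P_\gamma Z_t$ are bounded in $L^2(d\vartheta;BV)$, and $BV$ embeds compactly in $L^2$. Together with weak convergence at each time, this gives strong convergence in $L^2(d\vartheta\,ds)$. Along a further subsequence, convergence is strong for almost every $\vartheta$. By \eqref{dd},
\[
\sd(\vartheta_2T^3)^2\le\sd(\vartheta_1T^3)^2+C(\vartheta_2-\vartheta_1)+o(1)\qquad(\vartheta_1<\vartheta_2).
\]
Letting $\vartheta_1$ increase to $\vartheta_2$ through times of strong convergence gives $\limsup\sd(\vartheta_2T^3)\le\|Z(\vartheta_2)\|_{L^2}$. With weak convergence at $\vartheta_2$, this completes the proof.
\end{proof}

\subsection{Stability and the Morse index}
A \emph{nondegenerate family} is a compact connected manifold $\mc K$ of closed geodesics with $\ker\mc J=T_\gamma\mc K$ at each $\gamma\in\mc K$. Its members share a length and an index, and the nonzero eigenvalues of $\mc J$ have modulus at least some $\beta>0$. The family is isolated among closed geodesics \cite{klingenberg}. A nonconstant closed geodesic is \emph{nondegenerate} if its rotations $\gamma(\cdot+s_0)$ form such a family. The constant loops always form a nondegenerate family of index zero.

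Fix a neighborhood of $\mc K$ at positive distance from all other closed geodesics. A solution \emph{settles on} $\mc K$ if its loop eventually stays in this neighborhood. By Theorem~\ref{thm:quant}, the loop then eventually stays within $o(1)$ of $\mc K$.

\begin{theorem}[Stability]\label{thm:stab}
Assume {\rm(H1)} and {\rm(H2)}. Let $\mc K$ be a nondegenerate family of length $\ell<L$. There is $\ep_*>0$ such that the following hold for all sufficiently large $\tau$ and for solutions from $L$-slow states.
\begin{itemize}
\item[(a)] If the index is zero, every solution whose initial loop is within $\ep_*$ of $\mc K$ settles on $\mc K$.
\item[(b)] Suppose $\mc K$ consists of the rotations of a nondegenerate geodesic of index zero. Then there is an orbitally asymptotically stable periodic solution $u^*$, whose loop stays within $o(1)$ of $\mc K$, with
\[
u_1^*(t+T')=u_2^*(t),\qquad u_2^*(t+T')=u_1^*(t),\qquad T'=\tau+1+\frac1{\bar w}+o(1/\tau).
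\]
Every solution that settles on $\mc K$ converges exponentially to a time translate of $u^*$.
\item[(c)] Every solution that settles on the constant loops converges to a stationary state $u_1=u_2\in M$.
\item[(d)] If the index is positive, every solution that settles on $\mc K$ is unstable. At every sufficiently late time, its state has arbitrarily small perturbations whose solutions satisfy $\limsup_{t\to\infty}E(t)\le\ell^2-\ep_*$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Near a nondegenerate family of index zero, $E\ge\ell^2+c\dist(\cdot,\mc K)^2$. Combine this with Lemma~\ref{lem:mono} and continuity of the loop. For each small $\ep>0$ we obtain $\ep'>0$ such that, for large $\tau$, loops that start within $\ep'$ of $\mc K$ stay within $\ep$ of it.

(b) Here $\ker\mc J=\R\gamma'$. Choose $\Theta$ and $C_3$ so that, whenever $\|Z^0\|_{L^2}\le1$,
\[
e^{-\Theta\mc J}Z^0=b\gamma'+Z^\perp,\qquad |b|\le C_3,\qquad\|Z^\perp\|_{L^2}\le\tfrac14.
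\]
We claim that there is $\ep_1>0$ with the following property for $\tau\ge1/\ep_1$. Let $u,\tilde u$ be regular for $t\ge0$, with loops that stay within $\ep_1$ of $\mc K$, and let $\lambda=\sd(0)\le\ep_1$. Then for some $|a|\le2C_3T\lambda$, the distance $\sd$ between $u$ and $\tilde u(\cdot+a)$ at time $\Theta T^3$ is at most $\lambda/2$.

If not, take counterexamples with $\ep_1\to0$. By Lemma~\ref{lem:still}, both loops converge along a subsequence to one $\gamma\in\mc K$, uniformly for $\vartheta\le\Theta+1$. By Lemma~\ref{lem:lin}, $Z_{\Theta T^3}/\lambda\to b\gamma'+Z^\perp$. Take $a=-2Tb\lambda$, so that $a/T\to0$. Then
\[
\frac{\tilde m_j(t+a)-\tilde m_j(t)}\lambda=-b\int_0^12T\,\dot{\tilde m}_j(t+\sigma a)\,d\sigma.
\]
Placed on the circle, this function is bounded and converges to $-b\gamma'$ in $L^2$. The shift changes $\tilde\eta$ by only $O(\lambda/T)$. After the shift we therefore have $\sd/\lambda\to\|Z^\perp\|_{L^2}\le\frac14$, a contradiction.

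Iterate the claim. The shifts are summable, with total $a_\infty=O(T\sd(0))$. A shift by $a$ changes $\sd$ by at most $C|a|/T$, and Lemma~\ref{lem:lin} controls intermediate times. Thus
\begin{equation}\label{contract}
\text{the distance between $u$ and $\tilde u(\cdot+a_\infty)$ is at most }C\,2^{-\vartheta/\Theta}\sd(0).
\end{equation}
A time shift by $a\in[0,2T]$ rotates the loop by $a/2T$, up to an error $o(1)$. So \eqref{contract} applies, at late times and after a preliminary shift, to any two solutions that settle on $\mc K$.

By (a), some solution $u$ settles on $\mc K$. Let $\mc S$ exchange the layers. The solution $\mc Su(\cdot+T)$ has loop $\gamma_{t+T}$, which is within $o(1)$ of $\gamma_t$ at late times. By \eqref{contract}, there is $T'=T+o(T)$ such that $\mc Su(t+T')-u(t)\to0$ exponentially. Hence $\mc S^nu(\cdot+nT')$ converges to a solution $u^*$ with $\mc Su^*(\cdot+T')=u^*$.

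This solution inherits the bounds on $u$, so its small perturbations are regular. By the proof of (a), their loops stay within $\ep_1$ of $\mc K$. Now \eqref{contract} gives both the stability of $u^*$ and the convergence statement.

It remains to estimate $T'$. Each time step $T'$ rotates the loop of $u^*$ by $(T'-T)/2T=o(1)$. By Lemma~\ref{lem:still}, the loop moves by only $o(1)$ during the first $\lfloor T^2\rfloor$ steps. Since the geodesic is nonconstant, the accumulated rotation must be $o(1)$. Thus $T(T'-T)\to0$.

(c) Repeat the contraction argument with $u$ stationary. The kernel of $\mc J$ now consists of the constant fields $b\in T_\gamma M$. We remove this component by moving the stationary state along $M$ by $\lambda b+o(\lambda)$, in place of the time shift. The successive moves are summable.

(d) We use a three-interval growth argument, in the manner of Simon \cite{simon}. Choose $\Lambda\ge2$ so that growth by $\Lambda$ in $\|\cdot\|_{L^2}$ implies growth by $2$ in the norm given by $\int g$. A solution of $\pd_\vartheta Z=-\mc JZ$ that has grown this much has a component in the negative eigenspace of at least half its norm. That component then grows at rate at least $\beta$. We may therefore fix $\Theta$, with $e^{\beta\Theta}>\Lambda$, such that along every $\gamma\in\mc K$,
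\begin{equation}\label{three}
\|Z(2\Theta)\|_{L^2}\ge\Lambda\|Z(\Theta)\|_{L^2}\quad\Longrightarrow\quad\|Z(3\Theta)\|_{L^2}\ge2\Lambda\|Z(2\Theta)\|_{L^2}.
\end{equation}

Suppose (d) fails for every $\ep_*$. Then there are delays $\tau\to\infty$, solutions $u$ settling on $\mc K$, and arbitrarily late times at which all small perturbations have $\limsup_tE\ge\ell^2-o(1)$. Move such a time to $0$, choosing it so late that $u$ is regular and its loop is within $o(1)$ of $\mc K$ from then on. Along a subsequence, $\gamma_0\to\gamma\in\mc K$.

Let $\psi$ be an eigenfunction of $\mc J$ along $\gamma$ with negative eigenvalue. Perturb the history by $\tilde u_j(t)=u_j(t)+\lambda\psi(s_j(t))$, with $\lambda=\lambda(\tau)>0$ so small that $\tilde u$ is regular and has the lower bound above. Then $\zeta_j=\lambda(\psi(s_j)+o(1))$ and $\chi_j=o(\lambda)$ on the history. Lemma~\ref{lem:mono}, applied from time $0$ and from any later time, shows that the energy of $\tilde u$ is $\ell^2+o(1)$ for all $t\ge0$. Thus Lemma~\ref{lem:still} applies to both solutions from any starting time.

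Let $\sd_n=\sd(n\Theta T^3)$. For large $\tau$, Lemma~\ref{lem:lin} gives $\sd_1\ge\Lambda\sd_0>0$ and $\sd_2\ge\Lambda\sd_1$. Since $\sd$ is bounded, there is a first $n=n(\tau)\ge2$ with $\sd_{n+1}<\Lambda\sd_n$. On the slow interval $[(n-2)\Theta,(n+1)\Theta]$, the two loops converge along a subsequence to closed geodesics $\gamma^1\in\mc K$ and $\gamma^2$.

If $\gamma^1\ne\gamma^2$, then $\sd_{n-1}$ and $\sd_n$ both tend to $\|\gamma^1-\gamma^2\|_{L^2}>0$. This contradicts $\sd_n\ge\Lambda\sd_{n-1}$. If $\gamma^1=\gamma^2$, apply Lemma~\ref{lem:lin} on this interval, normalizing by $\sd_{n-1}\ge\sd_{n-2}$. The limit satisfies
\[
\|Z(\Theta)\|_{L^2}=1,\qquad\|Z(2\Theta)\|_{L^2}\ge\Lambda,\qquad\|Z(3\Theta)\|_{L^2}\le\Lambda\|Z(2\Theta)\|_{L^2},
\]
which contradicts \eqref{three}.
\end{proof}

\section{Negatively Curved Attractors}

Suppose now that $(M,g)$ has dimension at least two and negative sectional curvature. Each nontrivial free homotopy class $\alpha$ then contains exactly one closed geodesic up to rotation. It is nondegenerate of index zero, and its length $\ell_\alpha$ is minimal in the class. Contractible closed geodesics are constant. For fixed $L$ and large $\tau$, Theorems~\ref{thm:quant} and \ref{thm:stab} thus show that every $L$-slow solution converges to rest or to the one periodic orbit of its class.

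Because Proposition~\ref{prop:energy} requires only that $L^2/T$ be small, we can also treat classes whose length grows with the delay.

\begin{theorem}[Multistability]\label{thm:neg}
Assume {\rm(H1)} and {\rm(H2)}, and let $M$ be negatively curved with $\dim M\ge2$. There are $c,C>0$ such that the following holds for all large $\tau$ and every nontrivial class $\alpha$ with $\ell_\alpha\le c\sqrt\tau$. The set $\mc U_\alpha$ of $2\ell_\alpha$-slow states with loop in $\alpha$ is a trapping region: it is open and nonempty, and the time-$T^3$ map sends it into a closed subset of itself. Solutions from $\mc U_\alpha$ keep their loop in $\alpha$ forever, and
\[
\ell_\alpha^2\le\liminf_{t\to\infty}E(t)\le\limsup_{t\to\infty}E(t)\le\ell_\alpha^2\Big(1+\frac{C\ell_\alpha}{\sqrt\tau}\Big).
\]
There are at least $e^{c'\sqrt\tau}$ of these pairwise disjoint regions, with $c'>0$ independent of $\tau$.
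\end{theorem}
\begin{proof}
Let $\ell=\ell_\alpha$ and $L=3\ell$. Then $v=L^2/T\le9c^2$ is small, and $L$ is bounded below uniformly in $\alpha$. All constants below are independent of $\alpha$.

Take a loop $\gamma\in\alpha$ with $E(\gamma)\le L^2$. Lift it to the universal cover, where the closed geodesic lifts to the axis of the associated deck transformation. If the curvature is at most $-k^2$, projection onto the axis contracts lengths at distance $R_0$ by a factor of at least $\cosh(kR_0)$. One period of the lifted loop has length at most $3\ell$, and its projection has length at least $\ell$. So the lift passes within a bounded distance of the axis.

Parametrize the axis at speed $\ell$, matching it to the lift at such a point. Corresponding points are then at distance at most $CL$. The geodesics joining them define a vector field $\phi$ along $\gamma$ with $\|\phi\|_{L^\infty}\le CL$. Since the curvature is bounded and negative, Jacobi field comparison gives $|\nabla_s\phi|\le C(1+|\phi|)|\gamma'|+\ell$. Hence $\|\nabla_s\phi\|_{L^2}\le CL^2$. Energy is convex along geodesic homotopies in nonpositive curvature, so $E(\gamma)-\ell^2\le-dE(\gamma)\phi$. For the loop of a solution, Lemma~\ref{lem:grad} turns this into
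\begin{equation}\label{convex}
E(t)-\ell^2\le CL\,\mc D(t).
\end{equation}

Start in $\mc U_\alpha$ and put $x_n=(E(nT^3)-\ell^2)/L^2\ge0$, so that $x_0<\frac13$. By \eqref{energy} and \eqref{good}, there is $t\in[T^3/2,T^3]$ with $\mc D(t)^2\le CL^2(x_0-x_1+Cv)$. The state at this time is $L$-slow, so $E(T^3)\le E(t)+CvL^2$. Combining these bounds with \eqref{convex} gives
\begin{equation}\label{xrec}
x_1+c_1x_1^2\le x_0+Cv,
\end{equation}
with $c_1>0$ and $C$ independent of $v$. For small $v$, it follows that $x_1$ lies below $\frac13$ by a fixed amount. By \eqref{N}, $N(T^3)\le\frac12(4\ell^2/T)^{3/2}$. This proves the trapping statement.

Iterating \eqref{xrec} gives $\limsup x_n\le C\sqrt v$, and \eqref{energy} extends the bound to intermediate times. Finally, on a closed negatively curved manifold the number of closed geodesics of length at most $R_0$ grows exponentially in $R_0$ \cite{margulis}. Taking $R_0=c\sqrt\tau$ gives the count.
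\end{proof}

\section{Explicit Networks}\label{sec:ex}

We now check the hypotheses in several Heaviside models. Throughout this section, $L$ is fixed and $\tau$ is sufficiently large.

\paragraph{The ring.} Take $w=\cos(x-y)$ and $f=H(u-\theta)$ with $0<\theta<1+\bar w$, as in \cite{pk}. On the invariant space $X=\operatorname{span}\{\cos x,\sin x\}\cong\R^2$,
\[
G(z)=2(1+\bar w)\sqrt{1-\theta^2/\|z\|^2}\;\frac z{\|z\|}\qquad(\|z\|>\theta).
\]
The wide bumps, of half-width $a\in(\pi/4,\pi/2)$, form a circle $M$. Their radial eigenvalue is $\cot^2a\in(0,1)$, so (H1) and (H2) hold for every $\bar w>0$.

Each winding number $n\ne0$ has one closed geodesic up to rotation, and it is nondegenerate of index zero. By uniqueness, its periodic orbit is invariant under spatial rotations, so it is a traveling bump. Every $L$-slow solution whose loop has winding number $n$ therefore converges to a bump with angular speed
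\[
c_n=\frac{\pi n}{\tau+1+1/\bar w+o(1/\tau)},
\]
which is stationary if $n=0$. For even $n$ the two bumps are co-located, and $c_n$ is a root of the equation $c+c\bar w\cos c\tau+\bar w\sin c\tau=0$ of \cite{pk}. For odd $n$ they are antipodal. These phase-offset states, which \cite{pk} leaves aside, are also stable and interlace with the co-located ones.

\paragraph{The sphere.} Take $\Omega=S^2$, $w=x\cdot y$ and $f=H(u-\theta)$. On the patterns $u=z\cdot x$,
\[
G(z)=\pi(1+\bar w)\big(1-\theta^2/\|z\|^2\big)\frac z{\|z\|}\qquad(\|z\|>\theta).
\]
For small $\theta>0$ there is a sphere of bumps with radial eigenvalue $O(\theta^2)$, and $g$ is round by symmetry. Great circles traversed $n\ge1$ times form a nondegenerate family of index $2n-1$ \cite{ziller}. Every $L$-slow solution therefore either converges to rest or is unstable in the sense of Theorem~\ref{thm:stab}(d). The kernel is still the cosine of the distance, but none of the slow nonzero speeds is stable.

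\paragraph{Other geometries.} Every closed connected Riemannian manifold $M$ occurs if thresholds may vary between neurons. Embed $M$ isometrically in a ball $\{\|z\|<R_0\}\subset\R^n$ \cite{nash}. Let $\Phi\in C_c^\infty(\R^n)$ equal $\frac12\dist(\cdot,M)^2$ near $M$. Fourier inversion in polar coordinates gives $\Phi(z)=\int\varphi(e,z\cdot e)\,de$, with $\varphi$ smooth and real and $de$ the normalized measure on $S^{n-1}$. Cut off $\varphi(e,b)$ smoothly for $|b|>R_0$, so that it vanishes near $|b|=R_0+1$.

Let neuron $(e,b)\in S^{n-1}\times[-R_0-1,R_0+1]$ have firing rate $H(u-b)$. Use the kernel $e\cdot e'/(1+\bar w)$ and the density $n-\ep\,\pd_b^2\varphi$, which is positive for small $\ep\in(0,1)$. On the patterns $u=z\cdot e$ with $\|z\|<R_0$,
\[
G(z)=\nabla\Psi(z)=\int e\,\big[n(z\cdot e+R_0+1)-\ep\,\pd_b\varphi(e,z\cdot e)\big]\,de=z-\ep\nabla\Phi(z).
\]
The normal eigenvalues equal $1-\ep$, and $g$ is the given metric. In particular, the hypotheses of Theorem~\ref{thm:neg} are met by a network for each closed hyperbolic surface.

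Theorem~\ref{thm:stab} also covers the flat tori and round real projective spaces, whose closed geodesics form nondegenerate families \cite{ziller}. On a flat torus, every lattice vector gives a stable family. On a round projective space of dimension at least two, such as $SO(3)$, only the shortest nonconstant geodesics have index zero. To leading order there is then exactly one stable slow nonzero speed.

\section{Discussion}

We have shown that, for long delays, slow activity in two delay-coupled symmetric neural fields is organized by the closed geodesics of their attractor. The signals in transit form a loop whose homotopy class is conserved and whose energy is almost nonincreasing. Geodesic lengths set the speeds, and the Morse index decides the stability of nondegenerate families. The slow part of the speed lattice of Parks and Kilpatrick comes from the length spectrum of a circle, and it is stable because a loop wound around a circle cannot contract.

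The same coupling therefore acts very differently on different feature spaces. A ring stores an integer, and a flat torus stores a lattice vector. A round sphere stores no slow motion stably. A hyperbolic surface stores a conjugacy class of its fundamental group, which records the cyclic order in which the activity passes around its handles.

Several questions remain open. Our theorems do not cover speeds of order one, and we have not estimated how long the delay must be. Within a family of dimension greater than one, we have not excluded slow drift of a moving state, and we do not know whether the exponent $\sqrt\tau$ is sharp. Proportional kernels and a single delay were used to obtain the pursuit law, and symmetric weights were used in Lemma~\ref{lem:LC}. Finally, a brief input can change the homotopy class only by driving the state out of the region where the loop is defined. It would be useful to know which classes stroboscopic inputs can reach.

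\begin{thebibliography}{99}
\small
\bibitem{amari} S. Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybern., 27 (1977), pp.~77--87.
\bibitem{benyishai} R. Ben-Yishai, R. L. Bar-Or, and H. Sompolinsky, \emph{Theory of orientation tuning in visual cortex}, Proc. Natl. Acad. Sci. USA, 92 (1995), pp.~3844--3848.
\bibitem{birkhoff} G. D. Birkhoff, \emph{Dynamical systems with two degrees of freedom}, Trans. Amer. Math. Soc., 18 (1917), pp.~199--300.
\bibitem{bc} P. C. Bressloff and J. D. Cowan, \emph{A spherical model for orientation and spatial-frequency tuning in a cortical hypercolumn}, Philos. Trans. R. Soc. B, 358 (2003), pp.~1643--1667.
\bibitem{bruckstein} A. M. Bruckstein, \emph{Why the ant trails look so straight and nice}, Math. Intelligencer, 15 (1993), pp.~59--62.
\bibitem{burak} Y. Burak and I. R. Fiete, \emph{Accurate path integration in continuous attractor network models of grid cells}, PLoS Comput. Biol., 5 (2009), e1000291.
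\bibitem{foss} J. Foss, A. Longtin, B. Mensour, and J. Milton, \emph{Multistability and delayed recurrent loops}, Phys. Rev. Lett., 76 (1996), pp.~708--711.
\bibitem{gekhtman} D. Gekhtman, \emph{Cyclic pursuit on compact manifolds}, arXiv:1602.03259, 2016.
\bibitem{gp} G. Giacomelli and A. Politi, \emph{Relationship between delayed and spatially extended dynamical systems}, Phys. Rev. Lett., 76 (1996), pp.~2686--2689.
\bibitem{k15} Z. P. Kilpatrick, \emph{Delay stabilizes stochastic motion of bumps in layered neural fields}, Phys. D, 295--296 (2015), pp.~30--45.
\bibitem{klingenberg} W. Klingenberg, \emph{Lectures on Closed Geodesics}, Springer, Berlin, 1978.
\bibitem{margulis} G. A. Margulis, \emph{Applications of ergodic theory to the investigation of manifolds of negative curvature}, Funct. Anal. Appl., 3 (1969), pp.~335--336.
\bibitem{nash} J. Nash, \emph{The imbedding problem for Riemannian manifolds}, Ann. of Math., 63 (1956), pp.~20--63.
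\bibitem{ol} O. E. Omel'chenko and C. R. Laing, \emph{Dynamic solutions of next generation neural field models with delays}, arXiv:2604.22113, 2026.
\bibitem{pk} N. Parks and Z. P. Kilpatrick, \emph{Stroboscopic motion reversals in delay-coupled neural fields}, arXiv:2601.19125, 2026.
\bibitem{pk2} N. Parks and Z. P. Kilpatrick, \emph{Heterogeneous delays bias bump stability while preserving a continuous attractor}, arXiv:2612.27747, 2026.
\bibitem{rsk} J. Rubinstein, P. Sternberg, and J. B. Keller, \emph{Reaction-diffusion processes and evolution to harmonic maps}, SIAM J. Appl. Math., 49 (1989), pp.~1722--1733.
\bibitem{swly} J. Sieber, M. Wolfrum, M. Lichtner, and S. Yanchuk, \emph{On the stability of periodic orbits in delay equations with large delay}, Discrete Contin. Dyn. Syst., 33 (2013), pp.~3109--3134.
\bibitem{simon} L. Simon, \emph{Asymptotics for a class of non-linear evolution equations, with applications to geometric problems}, Ann. of Math., 118 (1983), pp.~525--571.
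\bibitem{looptop} \emph{When does loop topology determine synchronization?}, preprint, arXiv:2612.23868, 2026.
\bibitem{yp} S. Yanchuk and P. Perlikowski, \emph{Delay and periodicity}, Phys. Rev. E, 79 (2009), 046221.
\bibitem{ziller} W. Ziller, \emph{The free loop space of globally symmetric spaces}, Invent. Math., 41 (1977), pp.~1--22.
\end{thebibliography}

\end{document}
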